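\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\sc Remark}
\newtheorem{example}[theorem]{\sc Example}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\ut}{{\underline t}}
\newcommand{\cT}{{\overline\Theta}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\hyp}[1]{\par\smallskip{\sc (#1):}}

\title{A short proof of Huzak's theorems on approximate maximum likelihood estimation of diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
{\bf Abstract.} Let the scalar diffusion $dX_t=\mu(X_t,\vt)\,dt+\sqrt\sigma\,b(X_t)\,dW_t$, $\vt\in\R^d$, be observed on a grid of mesh $\delta$ in $[0,T]$. Huzak proved that the Euler estimator of $\vt$ lies within $O_\Pb(\sqrt\delta)$ of the continuous-time maximum likelihood estimator, both for fixed $T$ and for an ergodic diffusion as $T\to\infty$. We give short proofs of both theorems. For fixed $T$, we write the integrand of the log-likelihood as a mixture of ramps $(x-y)^+$ in the state variable. One random variable then bounds the discretization error for all parameter values at once. The argument needs two derivatives in $\vt$ instead of $d+3$, and it gives an estimator that depends only on the discrete data without additional hypotheses. In the ergodic case we work under the stationary law and then pass to every initial point.
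\smallskip

{\bf Key words.} diffusion process, Euler approximation, maximum likelihood, stochastic Fubini theorem\par}

\section{Introduction}

Consider a real-valued diffusion $X$, started at a nonrandom point $x_0$ and driven by a Brownian motion $W$:
\begin{equation}\label{sde}
dX_t=\mu(X_t,\vt)\,dt+\sqrt\sigma\,b(X_t)\,dW_t .
\end{equation}
The functions $\mu$ and $b$ are known. The parameter $\theta=(\vt,\sigma)$ ranges over $\Psi=\Theta\times(0,\infty)$, where $\Theta\subset\R^d$ is open and convex. The data are the values of $X$ at times $0=t_0<\dots<t_n=T$, with mesh $\delta_{n,T}$. Maximizing the likelihood of the Euler scheme gives the approximate maximum likelihood estimator (AMLE) $(\hat\vt_{n,T},\hat\sigma_{n,T})$. The question is how far $\hat\vt_{n,T}$ lies from the maximum likelihood estimator (MLE) $\hat\vt_T$ computed from the whole path.

Limit theorems for estimators of this kind are classical; see \cite{GJ} for the diffusion coefficient on a fixed interval and \cite{FZ,Kessler} for ergodic models. The comparison with $\hat\vt_T$ goes back to Le Breton \cite{LB}, for drifts linear in $\vt$. Quadrature rules for nonlinear drifts are compared in \cite{MPR}. For general nonlinear drifts Huzak \cite{H} proved that $\hat\vt_{n,T}-\hat\vt_T=O_\Pb(\sqrt{\delta_{n,T}})$ in two regimes: (1) for fixed $T$, and (2) for an ergodic diffusion as $T\to\infty$. The limit law of the rescaled difference for fixed $T$ was found in \cite{LH} and, for multidimensional diffusions, in \cite{HLV}.

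The difficulty is to bound the discretization error of a stochastic integral uniformly in $\vt$. In \cite{H}, and again in \cite{HLV}, the integrand is cut off to a box in $\R^d$ and expanded in a multiple Fourier series. The error is estimated for each coefficient, and the series is then summed under the stochastic integral. For fixed $T$ the estimator is obtained from a separate general theorem \cite{H01}.

Our proof of (1) makes no estimate in the parameter space. Up to a constant, every $C^2$ function on a compact interval is a mixture of the ramps $(x-y)^+$. A ramp is $1$-Lipschitz, so its discretization error is of order $\sqrt{\delta_{n,T}}$ by the It\^o isometry. The ramps do not depend on $\vt$, so uniformity is automatic (Theorem \ref{ramp}). The whole proof of (1) consists of this bound and a calculus lemma. For (2) we estimate first moments under the stationary law, where all cells of the grid behave alike, and then use absolute continuity. We also prove the accompanying statements of \cite{H} about $\hat\sigma_{n,T}$ and $\hat\vt_T$. No result of \cite{H} or \cite{H01} is assumed.

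The individual tools are known. Ramps and the stochastic Fubini theorem are combined in the usual proof of the It\^o--Tanaka formula \cite[VI.1]{RY}. That a one-dimensional state space can replace conditions on the size of a function class is the theme of \cite{VZ}, for continuously observed diffusions. We have not seen the ramp argument applied to the present problem. In the ergodic case we use a Sobolev inequality in the parameter, a standard device in this field (see \cite{Yoshida,Nguyen}). From \cite{H} we keep the pathwise formula (\ref{path}) and the supermartingale argument in Lemma \ref{stat}. The treatment of $\hat\sigma_{n,T}$ rests on the familiar Milstein expansion.

Sections 2 and 3 fix the notation and the estimator. Section 4 states the results and Section 5 gives an example. The theorems are proved in Section 6, and the four lemmas in the Appendix.

\section{Notations}

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A prime is a derivative in $x$, while $D$ and $\partial^\alpha$ act on $\vt$. For a compact convex $K\subset\R^d$ with nonempty interior and $F\in C^2(K)$, put
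\[
\|F\|_K=\max_{r=0,1,2}\ \sup_K|D^rF| .
\]
By $\argmax_KF$ we mean the lexicographically smallest maximum point, which is a Borel function of $F$. The relation $Y=O_\Pb(\gamma)$ means that $Y/\gamma$ is bounded in probability. Constants $C$ may change from line to line.

Given the grid, let $\delta=\delta_{n,T}$, let $\Delta_i$ denote the increment over $[t_i,t_{i+1}]$, and let $\ut=t_i$ for $t\in[t_i,t_{i+1})$. Sums over $i$ run from $0$ to $n-1$. The $\sigma$-algebra generated by $X_{t_0},\dots,X_{t_n}$ is ${\cal F}_{n,T}$. The true parameter is $\theta_0=(\vt_0,\sigma)$, and $\Pb=\Pb_{\theta_0}$. Finally,
\[
f=\mu/b,\qquad f_0=f(\cdot,\vt_0),\qquad \varphi=\mu/b^2,\qquad R_t=b(X_t)/b(X_\ut).
\]

\section{Estimation method}

Up to an additive constant, the Euler log-likelihood is $\sigma^{-1}(\ell_{n,T}(\vt)-\frac12Q_{n,T})-\frac n2\log\sigma$, where
\begin{equation}\label{ln}
\ell_{n,T}(\vt)=\int_0^T\varphi(X_\ut,\vt)\,dX_t-\frac12\int_0^Tf^2(X_\ut,\vt)\,dt,\qquad
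Q_{n,T}=\sum_i\frac{(\Delta_iX)^2}{b^2(X_{t_i})\Delta_it}.
\end{equation}
Both integrals are finite sums determined by the data. One therefore seeks $\hat\vt_{n,T}$ among the maximum points of $\ell_{n,T}$, and maximization in $\sigma$ gives
\begin{equation}\label{sig}
n\hat\sigma_{n,T}=\sum_i\frac{(\Delta_iX-\mu(X_{t_i},\hat\vt_{n,T})\Delta_it)^2}{b^2(X_{t_i})\Delta_it}
=Q_{n,T}-2\ell_{n,T}(\hat\vt_{n,T}).
\end{equation}

\section{Main results}

The hypotheses keep the labels of \cite{H}. They involve an order of smoothness $k$, which in \cite{H} is always $d+3$.

\subsection{\em Fixed maximal observational time case}

Here $k=2$ suffices.

\hyp{H1a} For each $\theta\in\Psi$, equation (\ref{sde}) has a strong solution that stays in an open interval $E$ for all time.
\hyp{H2a} $b\in C^3(E)$ has no zeros, and $\mu(\cdot,\vt)\in C^2(E)$ for each $\vt$.
\hyp{H3a} For $|\alpha|\le k$, the functions $\partial^\alpha\mu$, $(\partial^\alpha\mu)'$ and $(\partial^\alpha\mu)''$ exist and are continuous on $E\times\Theta$.
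\smallskip

The continuous-time log-likelihood is, up to constants,
\begin{align}
\ell_T(\vt)&=\int_0^T\varphi(X_t,\vt)\,dX_t-\frac12\int_0^Tf^2(X_t,\vt)\,dt\label{l}\\
&=\int_{X_0}^{X_T}\varphi(x,\vt)\,dx-\frac12\int_0^T(\sigma b^2\varphi'+f^2)(X_t,\vt)\,dt.\label{path}
\end{align}
The second line follows from It\^o's formula and is the version we use. It is a function of the path alone, since the quadratic variation determines $\sigma$. It shows that $\ell_T\in C^k(\Theta)$. Differentiating it and applying It\^o's formula again shows that (\ref{l}) may be differentiated under the integral signs, almost surely for each $\vt$.

\hyp{H4a} Almost surely, $\ell_T$ attains its supremum over $\Theta$ at exactly one point $\hat\vt_T$, and $D^2\ell_T(\hat\vt_T)$ is negative definite.

\begin{theorem}\label{fixed}
Assume {\sc (H1a--4a)}, fix $T>0$, and let $\delta_{n,T}\to0$. There are $\Theta$-valued ${\cal F}_{n,T}$-measurable estimators $\hat\vt_{n,T}$ such that, for every $\theta_0\in\Psi$:
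\begin{itemize}
\item[(i)] $\Pb(D\ell_{n,T}(\hat\vt_{n,T})=0)\to1$;
\item[(ii)] $\hat\vt_{n,T}-\hat\vt_T\to0$ in probability;
\item[(iii)] $\hat\vt_{n,T}-\hat\vt_T=O_\Pb(\sqrt{\delta_{n,T}})$;
\item[(iv)] any random vectors $\tilde\vt_{n,T}\in\Theta$ with properties (i) and (ii) satisfy $\Pb(\tilde\vt_{n,T}=\hat\vt_{n,T})\to1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{fixedsig}
In the same setting, $\hat\sigma_{n,T}\to\sigma$ in probability, and $\sqrt n(\hat\sigma_{n,T}-\sigma)\to N(0,2\sigma^2)$ in law.
\end{corollary}

\begin{remark}
These statements contain Theorem 4.1 and Corollary 4.2 of \cite{H}. There the estimator is in general a function of the whole path. It is shown to be ${\cal F}_{n,T}$-measurable if $\ell_{n,T}$ has a single local maximum, which is global, or if two further hypotheses {\sc (H5a--6a)} hold. Theorem \ref{fixed} needs neither condition.
\end{remark}

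\subsection{\em Ergodic diffusions case}

Here $k=d+2$ suffices. Fix $\sigma>0$ and assume the following for every $\vt_0\in\Theta$. We write $\E_x$ and $\E_\pi$ for expectations when $X_0=x$ and when $X_0$ has law $\pi$.

\hyp{H1b} {\sc (H1a)} holds, and $X$ is ergodic (positive recurrent) with invariant law $\pi=\pi_{\vt_0}$.
\hyp{H2b} {\sc (H2a)} holds, $f_0b',\,b'^2,\,bb''\in L^{16}(\pi)$ and $b^2b'''\in L^8(\pi)$. For some $h_0>0$ and $c\in L^1(\pi)$,
\begin{equation}\label{expo}
\E_x\exp\Big(8\int_0^t\big(2f_0b'+\sigma(bb''+15b'^2)\big)(X_s)\,ds\Big)\le c(x),\qquad 0<t\le h_0 .
\end{equation}
\hyp{H3b} $\Theta$ is bounded, and {\sc (H3a)} holds with continuity on $E\times\cT$. There are $g_0\in L^{32}(\pi)$, $g_1\in L^{16}(\pi)$ and $g_2\in L^8(\pi)$ such that, for $|\alpha|\le k$ and all $\vt\in\cT$,
\[
|\partial^\alpha\mu/b|\le g_0,\qquad|(\partial^\alpha\mu)'|\le g_1,\qquad|b\,(\partial^\alpha\mu)''|\le g_2 .
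\]
\hyp{H4b} $\int(f(\cdot,\vt)-f_0)^2\,d\pi>0$ for every $\vt\in\cT\setminus\{\vt_0\}$.
\hyp{H5b} The functions $\partial_{\vt_j}f(\cdot,\vt_0)$, $1\le j\le d$, are linearly independent in $L^2(\pi)$. Equivalently, their Gram matrix $I(\vt_0)$ is positive definite.
\smallskip

In \cite{H} the functions $g_0,g_1,g_2$ are subject to further regularity conditions, which we do not need.

\begin{theorem}\label{cont}
Assume {\sc (H1b--5b)} and let $\hat\vt_T=\argmax_\cT\ell_T$, an adapted process. For all $\vt_0\in\Theta$ and $x_0\in E$:
\begin{itemize}
\item[(i)] almost surely, for all large $T$, the point $\hat\vt_T$ lies in $\Theta$ and is the only maximum point of $\ell_T$ on $\cT$, and the least eigenvalue of $-T^{-1}D^2\ell_T(\hat\vt_T)$ is at least half that of $I(\vt_0)$;
\item[(ii)] $\hat\vt_T\to\vt_0$ almost surely;
\item[(iii)] $\sqrt T(\hat\vt_T-\vt_0)\to N(0,\sigma I(\vt_0)^{-1})$ in law.
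\end{itemize}
\end{theorem}

\begin{theorem}\label{erg}
Assume {\sc (H1b--5b)}. There are $\Theta$-valued ${\cal F}_{n,T}$-measurable estimators $\hat\vt_{n,T}$ with the following properties, for all $\vt_0\in\Theta$ and $x_0\in E$. Along equidistant grids with $T\to\infty$ and $\delta_{n,T}=T/n\to0$, statements (i)--(iv) of Theorem \ref{fixed} hold, and moreover:
\begin{itemize}
\item[(v)] $\hat\vt_{n,T}\to\vt_0$ in probability, and if $T\delta_{n,T}\to0$ then $\sqrt T(\hat\vt_{n,T}-\vt_0)\to N(0,\sigma I(\vt_0)^{-1})$ in law;
\item[(vi)] $\hat\sigma_{n,T}\to\sigma$ in probability, and if $T\delta_{n,T}\to0$ then $\sqrt n(\hat\sigma_{n,T}-\sigma)\to N(0,2\sigma^2)$ in law.
\end{itemize}
\end{theorem}

These are Theorems 4.5 and 4.6 of \cite{H}. The latter is stated there for $\pi$-almost every $x_0$.

\section{Example}

We use condition (\ref{expo}) only through its consequence
\begin{equation}\label{ratio}
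\sup_{t\le h_0}\E_\pi\big(b(X_t)/b(X_0)\big)^8<\infty .
\end{equation}
By stationarity and the Cauchy--Schwarz inequality, (\ref{ratio}) also holds whenever $b$ and $1/b$ belong to $L^{16}(\pi)$.

\begin{example}
Consider the Cox--Ingersoll--Ross model $dX_t=(\vt_1-\vt_2X_t)\,dt+\sqrt{\sigma X_t}\,dW_t$ on $E=(0,\infty)$. As in \cite[Example 5.2]{H}, let $\Theta$ be bounded, with $\vt_2>0$ and $2\vt_1/\sigma>16$ on $\cT$. The invariant law is a gamma law of shape $2\vt_1/\sigma$, so $x^p\in L^1(\pi)$ for all $p\ge-16$. This gives the integrability conditions in {\sc (H2b)}. It also gives {\sc (H3b)}, with $g_0=C(x^{1/2}+x^{-1/2})$, $g_1=C$ and $g_2=0$. Linear independence of $x^{1/2}$ and $x^{-1/2}$ gives {\sc (H4b--5b)}. Finally $b^{\pm16}=x^{\pm8}$ is integrable, so (\ref{ratio}) holds. The conclusions of Theorems \ref{cont} and \ref{erg} follow, with no need for the explicit transition density used in \cite{H}.
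\end{example}

\section{Proofs}

We use the stochastic Fubini theorem in its bounded form \cite[Theorems IV.63--64]{Protter}. Let $Y$ be a semimartingale, let $J$ be a compact interval, and let $H(y,t,\omega)$ be bounded and measurable for the product of the Borel and predictable $\sigma$-algebras. Then $\int_0^TH(y,t)\,dY_t$ has a version measurable in $(y,\omega)$, and its integral over $y\in J$ equals $\int_0^T(\int_JH(y,t)\,dy)\,dY_t$ almost surely.

Below, $J=[p,q]\subset E$ denotes an interval with $p<x_0<q$, and $\tau_J$ is the exit time of $X$ from $(p,q)$. By {\sc (H1a)}, $\tau_J\uparrow\infty$ almost surely as $J\uparrow E$.

\begin{theorem}\label{ramp}
Assume {\sc (H1a--2a)} and fix $J$ and $T_0$. For each $T\le T_0$ and each grid in $[0,T]$ there is a random variable $Z_J\ge0$ with $\E Z_J\le C\sqrt\delta$ such that, for every $u\in C^2(E)$, almost surely on $\{\tau_J>T\}$,
\[
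\Big|\int_0^T\big(u(X_t)-u(X_\ut)\big)\,dX_t\Big|+\int_0^T|u(X_t)-u(X_\ut)|\,dt\le Z_J\max_J\big(|u'|\vee|u''|\big).
\]
The constant $C$ depends on $J$, $T_0$ and $\theta_0$, but not on $T$ or the grid.
\end{theorem}

\begin{proof}
The stopped process $Y_t=X_{t\wedge\tau_J}$ has bounded drift and diffusion coefficients, so $\|Y_t-Y_\ut\|_2\le C\sqrt\delta$. Put
\[
S(u)=\int_0^T\big(u(Y_t)-u(Y_\ut)\big)\,dY_t .
\]
The ramp $r_y(x)=(x-y)^+$ is $1$-Lipschitz. Hence $\E|S(r_y)|\le C\sqrt\delta$ for all $y$, by the triangle inequality for the drift part and the It\^o isometry for the martingale part. On $J$, Taylor's formula reads
\[
u=u(p)+u'(p)\,r_p+\int_Ju''(y)\,r_y\,dy .
\]
The stochastic Fubini theorem gives
\[
S(u)=u'(p)S(r_p)+\int_Ju''(y)S(r_y)\,dy .
\]
So we may take $Z_J=|S(r_p)|+\int_J|S(r_y)|\,dy+\int_0^T|Y_t-Y_\ut|\,dt$.
\end{proof}

One deterministic lemma locates all the estimators in this paper.

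\begin{lemma}\label{calc}
Let $F\in C^2(K)$ attain its maximum only at an interior point $z$, and let the least eigenvalue of $-D^2F(z)$ be $2\lambda>0$. There are $\varepsilon>0$ and an open ball $B\subset K$ centred at $z$ with the following property. Every $G\in C^2(K)$ with $\|G-F\|_K<\varepsilon$ has exactly one maximum point $z_G$ in $K$. This point lies in $B$, so that $DG(z_G)=0$, and for all $y\in B$,
\begin{equation}\label{key}
D^2G(y)\le-\lambda\,\mathrm{Id},\qquad|y-z_G|\le|DG(y)|/\lambda .
\end{equation}
If $F$ is random, then $\varepsilon$ and the radius of $B$ can be chosen measurably.
\end{lemma}

Theorem \ref{fixed} needs nothing else. The next lemma is for $\hat\sigma_{n,T}$ and for the ergodic case. Put $\chi_n=\sum_i(\Delta_iW)^2/\Delta_it$, a sum of $n$ squares of independent standard normal variables.

\begin{lemma}\label{mom}
Let $X$ solve (\ref{sde}), possibly with a random initial value, and let $\delta\le1$. Let $\cal U$ be a family of $C^2$ functions that contains $f_0$ and $b'$. Suppose that for all $u\in\cal U$ and $t<T$,
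\begin{equation}\label{M}
\|R_t\|_8+\|u^2(X_t)\|_8+\|(bu')(X_t)\|_8+\|(b^2u'')(X_t)\|_8\le M .
\end{equation}
Then, for the same $u$ and $t$, and with $C$ depending only on $M$ and $\sigma$,
\begin{gather}
\|u(X_t)-u(X_\ut)\|_2+\|R_t-1\|_4\le C\sqrt{t-\ut},\label{incr}\\
\E|Q_{n,T}-\sigma\chi_n|\le C(T+\sqrt T).\label{Q}
\end{gather}
\end{lemma}

\subsection{\em Fixed maximal observational time case}

For compact $K\subset\Theta$, let $N(J,K)$ be $2d$ times the largest absolute value on $J\times K$ of the first two $x$-derivatives of $\partial^\alpha\varphi$ and $\partial^\alpha(f^2)$, $|\alpha|\le2$. This number is finite and nonrandom, increases with $J$ and $K$, and does not involve $\theta_0$.

\begin{corollary}\label{unif}
Assume {\sc (H1a--3a)}. Almost surely on $\{\tau_J>T\}$,
\begin{equation}\label{NZ}
\|\ell_{n,T}-\ell_T\|_K\le N(J,K)\,Z_J .
\end{equation}
Hence $\|\ell_{n,T}-\ell_T\|_K=O_\Pb(\sqrt\delta)$, uniformly over $T\le T_0$ and all grids. Under {\sc (H3b)} one may take $K=\cT$.
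\end{corollary}

\begin{proof}
Subtract (\ref{ln}) from (\ref{l}), differentiate, and apply Theorem \ref{ramp} to $\partial^\alpha\varphi(\cdot,\vt)$ and $\partial^\alpha(f^2)(\cdot,\vt)$. Do this for a countable dense set of $\vt\in K$; continuity in $\vt$ then gives (\ref{NZ}). By Markov's inequality, the left side of (\ref{NZ}) exceeds $A\sqrt\delta$ with probability at most $\Pb(\tau_J\le T_0)+CN(J,K)/A$. Let $A\to\infty$ and then $J\uparrow E$. Under {\sc (H3b)}, $N(J,\cT)$ is finite too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Write $\ell_n=\ell_{n,T}$ and $\ell=\ell_T$. Exhaust $\Theta$ by compact convex sets $K_1,K_2,\dots$ with nonempty interiors and $K_j\subset\operatorname{int}K_{j+1}$. The vector $\hat\vt_T$ is measurable, being the eventual value of $\argmax_{K_j}\ell$. Let $\nu$ be the first index with $\hat\vt_T\in K_\nu$, and put
\[
K=K_{\nu+1},\qquad z_n=\argmax_K\ell_n .
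\]

{\em The points $z_n$ satisfy (i)--(iv).} Since $\nu$ is finite, Corollary \ref{unif} gives $\|\ell_n-\ell\|_K=O_\Pb(\sqrt\delta)$. So, with probability tending to one, Lemma \ref{calc} applies to $F=\ell$ and $G=\ell_n$. This gives (i). Taking $y=\hat\vt_T$ in (\ref{key}) and using $D\ell(\hat\vt_T)=0$, we get
\[
|z_n-\hat\vt_T|\le\|\ell_n-\ell\|_K/\lambda ,
\]
which gives (iii) and (ii). If $\tilde\vt_{n,T}$ satisfies (i) and (ii), then with probability tending to one it is a zero of $D\ell_n$ in $B$. By (\ref{key}) it then equals $z_n$. This is (iv).

{\em The index $\nu$ can be read from the data.} Let $\eta_n=\delta_{n,T}^{1/4}$ and take intervals $J_j\uparrow E$. Choose nonrandom integers $j_n\to\infty$ so slowly that $N(J_{j_n},K_{j_n})\eta_n\to0$. This choice does not involve $\theta_0$. For each fixed $J$ we have $N(J,K_{j_n})\E Z_J=o(\eta_n)$, so (\ref{NZ}) and Markov's inequality give
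\begin{equation}\label{sieve}
\Pb\big(\|\ell_n-\ell\|_{K_{j_n}}\le\eta_n\big)\to1 .
\end{equation}
Define the ${\cal F}_{n,T}$-measurable quantities
\[
L_{n,j}=\max_{K_j}\ell_n,\qquad
\nu_n=\min\{j:L_{n,j}\ge L_{n,j_n}-2\eta_n\},\qquad
\hat\vt_{n,T}=\argmax_{K_{\nu_n+1}}\ell_n .
\]
Put $L=\ell(\hat\vt_T)$ and $K_0=\emptyset$. By {\sc (H4a)}, $\ell<L$ on the compact set $K_{\nu-1}$. Hence, with probability tending to one, we have $\ell<L-4\eta_n$ on $K_{\nu-1}$, we have $\nu\le j_n$, and the event in (\ref{sieve}) occurs. In that case $L_{n,\nu}$ and $L_{n,j_n}$ both lie in $[L-\eta_n,L+\eta_n]$, while $L_{n,j}<L-3\eta_n$ for $j<\nu$. Thus $\nu_n=\nu$ and $\hat\vt_{n,T}=z_n$. So $\hat\vt_{n,T}$ inherits (i)--(iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{fixedsig}]
Extend $f_0$ and $b$ from $J$ to functions in $C^2(\R)$ and $C^3(\R)$ that are constant near $\pm\infty$, with $b$ free of zeros. Solve the new equation with the same $W$. By pathwise uniqueness for locally Lipschitz coefficients, the solution equals $X$ up to time $\tau_J$. It satisfies (\ref{M}) with ${\cal U}=\{f_0,b'\}$, since all the quantities there are bounded. Applying (\ref{Q}) and letting $J\uparrow E$, we obtain
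\begin{equation}\label{Qloc}
Q_{n,T}-\sigma\chi_n=O_\Pb(1),\quad\text{uniformly over $T\le T_0$ and grids with $\delta\le1$.}
\end{equation}
The preceding proof shows that $\ell_{n,T}(\hat\vt_{n,T})=O_\Pb(1)$. Hence $n\hat\sigma_{n,T}=\sigma\chi_n+O_\Pb(1)$ by (\ref{sig}). The central limit theorem for $\chi_n$ gives both claims.
\end{proof}

\subsection{\em Ergodic case}

Assume {\sc (H1b--5b)}, and let the grid be equidistant with $\delta\le1\wedge h_0$ and $T\ge2$. We use three classical facts about a positive recurrent regular diffusion on an open interval (\cite[\S4.11]{IM}, \cite[V.50--54]{RW}). First, $T^{-1}\int_0^Tg(X_t)\,dt\to\int g\,d\pi$ almost surely, for $g\in L^1(\pi)$ and every initial point. Second, the stationary process is mixing. Third, the transition probabilities have densities with respect to $\pi$, the normalized speed measure. By the Markov property, the third fact implies that for every $x_0$,
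\begin{equation}\label{ac}
\text{the law of $(X_{1+t})_{t\ge0}$ under $\Pb$ is absolutely continuous with respect to $\Pb_\pi$.}
\end{equation}

\begin{lemma}\label{stat}
Let $\cal U$ consist of $b'$ and all $\partial^\alpha f(\cdot,\vt)$ with $|\alpha|\le d+2$ and $\vt\in\Theta$. Under $\Pb_\pi$, condition (\ref{M}) holds with $M$ independent of $n$ and $T$.
\end{lemma}

\begin{lemma}[Sobolev's inequality]\label{sob}
For $F\in C^{d+2}(\cT)$,
\[
\|F\|_\cT\le C\sum_{|\alpha|\le d+2}\int_\Theta|\partial^\alpha F(\vt)|\,d\vt ,
\]
where $C$ depends only on $\Theta$.
\end{lemma}

\begin{corollary}\label{long}
For every $x_0\in E$,
\[
\|\ell_{n,T}-\ell_T\|_\cT=O_\Pb(T\sqrt\delta),\qquad Q_{n,T}-\sigma\chi_n=O_\Pb(T).
\]
\end{corollary}

\begin{proof}
We first work under $\Pb_\pi$, where the second bound follows from (\ref{Q}). Fix $\vt$ and $|\alpha|\le d+2$, and put $u=\partial^\alpha f(\cdot,\vt)$ and $w=\partial^\alpha(f^2)(\cdot,\vt)$. By (\ref{sde}), (\ref{ln}) and (\ref{l}),
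\begin{align*}
\partial^\alpha(\ell_T-\ell_{n,T})(\vt)={}&\int_0^T\big(u(X_t)-R_tu(X_\ut)\big)\big(f_0(X_t)\,dt+\sqrt\sigma\,dW_t\big)\\
&-\frac12\int_0^T\big(w(X_t)-w(X_\ut)\big)\,dt .
\end{align*}
By (\ref{incr}) and H\"older's inequality, $\|u(X_t)-R_tu(X_\ut)\|_2\le C\sqrt\delta$. Likewise $\|w(X_t)-w(X_\ut)\|_1\le C\sqrt\delta$, because $w$ is a sum of $2^{|\alpha|}$ products of two members of $\cal U$. So the display has $L^1$ norm at most $CT\sqrt\delta$, uniformly in $\vt$. Lemma \ref{sob} gives $\E_\pi\|\ell_{n,T}-\ell_T\|_\cT\le CT\sqrt\delta$.

Now start from $x_0$. Both $\ell_{n,T}-\ell_T$ and $Q_{n,T}-\sigma\chi_n$ are sums over the cells of the grid. Split them at the first grid point $s\ge1$, and note that $s\le2$. The cells in $[0,s]$ contribute $O_\Pb(\sqrt\delta)$ and $O_\Pb(1)$, by Corollary \ref{unif} and (\ref{Qloc}). The remaining sums are functions of $(X_{1+t})_{t\ge0}$, by (\ref{path}) and It\^o's formula
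\[
\sqrt\sigma\,\Delta_iW=\int_{X_{t_i}}^{X_{t_{i+1}}}\frac{dx}{b(x)}-\int_{t_i}^{t_{i+1}}\Big(f_0-\frac\sigma2b'\Big)(X_t)\,dt .
\]
Under $\Pb_\pi$ they are distributed as the sums over $[0,T-s]$, so they obey the stated bounds. Boundedness in probability passes to an absolutely continuous probability law, and (\ref{ac}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
We have $\ell_t=\int_0^t(ff_0-\frac12f^2)(X_s,\cdot)\,ds+\sqrt\sigma\int_0^tf(X_s,\cdot)\,dW_s$. Lemma \ref{sob}, Doob's inequality and {\sc (H3b)} therefore give $\E_\pi\sup_{t\le1}\|\ell_t\|_\cT<\infty$. Under $\Pb_\pi$, the increments $\ell_{m+1}-\ell_m$, $m=0,1,\dots$, form a stationary ergodic integrable sequence in the separable Banach space $C^2(\cT)$. The averages of such a sequence converge almost surely in norm to its mean \cite[\S4.2]{Krengel}. Also $m^{-1}\sup_{t\le1}\|\ell_{m+t}-\ell_m\|_\cT\to0$ almost surely, by the Borel--Cantelli lemma. Hence, $\Pb_\pi$-almost surely,
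\begin{equation}\label{lln}
\|T^{-1}\ell_T-F\|_\cT\to0,\qquad
F(\vt):=\E_\pi\ell_1(\vt)=\frac12\int\big(f_0^2-(f(\cdot,\vt)-f_0)^2\big)\,d\pi .
\end{equation}
This event depends only on $(X_{1+t})_{t\ge0}$, so by (\ref{ac}) it has $\Pb$-probability one as well.

By {\sc (H4b)}, $\vt_0$ is the only maximum point of $F$ on $\cT$. Differentiation under the integral gives $D^2F(\vt_0)=-I(\vt_0)$, which is negative definite by {\sc (H5b)}. Lemma \ref{calc} with $G=\ell_T/T$ now gives (i), and (\ref{key}) with $y=\vt_0$ gives (ii). For large $T$ we have $D\ell_T(\hat\vt_T)=0$, and so
\[
\Big(-\frac1T\int_0^1D^2\ell_T\big(\vt_0+s(\hat\vt_T-\vt_0)\big)\,ds\Big)\sqrt T(\hat\vt_T-\vt_0)
=\sqrt{\frac\sigma T}\int_0^TDf(X_t,\vt_0)\,dW_t .
\]
The matrix on the left tends to $I(\vt_0)$, by (\ref{lln}) and (ii). The bracket of the stochastic integral, divided by $T$, tends almost surely to the constant matrix $I(\vt_0)$. This is the hypothesis of the central limit theorem for stochastic integrals \cite[Chapter 1]{Kut}, by which the right side tends in law to $N(0,\sigma I(\vt_0))$. Statement (iii) follows.
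\end{proof}

\begin{proof}[Proof of Theorem \ref{erg}]
Let $\hat\vt_{n,T}=\argmax_\cT\ell_{n,T}$ if this point lies in $\Theta$, and let it be a fixed point of $\Theta$ otherwise. It is ${\cal F}_{n,T}$-measurable. Take $F$ from (\ref{lln}). By (\ref{lln}) and Corollary \ref{long}, with probability tending to one Lemma \ref{calc} applies both to $G=\ell_T/T$ and to $G=\ell_{n,T}/T$. Then $\hat\vt_T\in B$, $D\ell_{n,T}(\hat\vt_{n,T})=0$, and by (\ref{key})
\[
|\hat\vt_{n,T}-\hat\vt_T|\le\frac{\|\ell_{n,T}-\ell_T\|_\cT}{\lambda T}=O_\Pb(\sqrt\delta).
\]
This proves (i)--(iii). Any $\tilde\vt_{n,T}$ as in (iv) tends to $\vt_0$ in probability. With probability tending to one it is therefore a zero of $D\ell_{n,T}$ in $B$, and then it equals $\hat\vt_{n,T}$ by (\ref{key}).

Statement (v) follows from (iii) and Theorem \ref{cont}. Finally $\|\ell_{n,T}\|_\cT=O_\Pb(T)$, so (\ref{sig}) and Corollary \ref{long} give $n\hat\sigma_{n,T}=\sigma\chi_n+O_\Pb(T)$. Since $T/n=\delta$ and $T/\sqrt n=\sqrt{T\delta}$, this proves (vi).
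\end{proof}

\begin{center}
{\footnotesize APPENDIX}
\end{center}

\begin{proof}[Proof of Lemma \ref{calc}]
Let $B$ have radius $1/m$, where $m$ is the least positive integer such that $B\subset K$ and $D^2F\le-\frac32\lambda\,\mathrm{Id}$ on $B$. Put $\gamma=F(z)-\max_{K\setminus B}F>0$ and $\varepsilon=\frac12\min(\lambda,\gamma)$. These choices are measurable in $F$.

Let $\|G-F\|_K<\varepsilon$. Then $G(z)>\max_{K\setminus B}G$, and $D^2G\le-\lambda\,\mathrm{Id}$ on $B$. So all maximum points of $G$ lie in $B$, where $G$ is strictly concave, and there is exactly one. For $y\in B$, integration along the segment from $z_G$ to $y$ gives
\[
\lambda|y-z_G|^2\le-\big(DG(y)-DG(z_G)\big)\cdot(y-z_G)\le|DG(y)|\,|y-z_G| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
Put $a=f_0b'+\frac\sigma2bb''$. By (\ref{M}), $a(X_t)$ and $b'(X_t)$ are bounded in $L^8$. On each cell, It\^o's formula gives
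\begin{align}
du(X_t)&=\big(f_0\,bu'+\tfrac\sigma2b^2u''\big)(X_t)\,dt+\sqrt\sigma\,(bu')(X_t)\,dW_t,\notag\\
dR_t&=R_t\,a(X_t)\,dt+\sqrt\sigma\,R_t\,b'(X_t)\,dW_t,\qquad R_{t_i}=1.\label{dR}
\end{align}
The coefficients are bounded in $L^2$ in the first line and in $L^4$ in the second. Now (\ref{incr}) follows from Minkowski's inequality and the Burkholder bound $\|\int H\,dW\|_p\le C(\int\|H_t\|_p^2\,dt)^{1/2}$, $p=2,4$. By H\"older's inequality it implies
\begin{equation}\label{Ru}
\|R_tu(X_t)-u(X_\ut)\|_2\le C\sqrt{t-\ut},\qquad u\in\cal U .
\end{equation}

For (\ref{Q}), fix a cell and write $\Delta=\Delta_it$. By (\ref{dR}) and by (\ref{Ru}) with $u=b'$,
\[
R_t=1+\sqrt\sigma\,b'(X_{t_i})(W_t-W_{t_i})+e_t,\qquad\|e_t\|_2\le C\Delta .
\]
Insert this in the stochastic integral in
\[
\frac{\Delta_iX}{b(X_{t_i})}=\int_{t_i}^{t_{i+1}}R_tf_0(X_t)\,dt+\sqrt\sigma\int_{t_i}^{t_{i+1}}R_t\,dW_t ,
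\]
and use (\ref{Ru}) with $u=f_0$ in the other integral. The right side becomes $\sqrt\sigma\,\Delta_iW+\xi_i+\rho_i$, where
\[
\xi_i=f_0(X_{t_i})\Delta+\tfrac\sigma2b'(X_{t_i})\big((\Delta_iW)^2-\Delta\big),\qquad
\|\xi_i\|_2\le C\Delta,\qquad\|\rho_i\|_2\le C\Delta^{3/2}.
\]
The contribution of the cell to $Q_{n,T}-\sigma\chi_n$ is therefore
\[
\frac{2\sqrt\sigma\,\xi_i\Delta_iW}{\Delta}+\frac{2\sqrt\sigma\,\rho_i\Delta_iW+(\xi_i+\rho_i)^2}{\Delta}.
\]
The second fraction has $L^1$ norm at most $C\Delta$, and these bounds sum to $CT$. The first fraction is an odd function of $\Delta_iW$ with coefficients known at time $t_i$. It is thus a martingale difference, and its variance is at most $C\Delta$. So the sum of the first fractions has $L^2$ norm at most $C\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stat}]
Under $\Pb_\pi$ each $X_t$ has law $\pi$. For $u=b'$ the bounds in (\ref{M}) follow directly from {\sc (H2b)}. For $u=\partial^\alpha f(\cdot,\vt)$ we have $|u|\le g_0$, and differentiating $bu=\partial^\alpha\mu$ gives
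\[
bu'=(\partial^\alpha\mu)'-b'u,\qquad b^2u''=b\,(\partial^\alpha\mu)''-2b'\,(bu')-bb''u .
\]
By {\sc (H2b--3b)} and H\"older's inequality, $u$, $bu'$ and $b^2u''$ are bounded in $L^{32}(\pi)$, $L^{16}(\pi)$ and $L^8(\pi)$ respectively, uniformly in $\vt$.

By stationarity it remains to prove (\ref{ratio}). Solving the linear equation (\ref{dR}) from time $0$ gives
\[
\Big(\frac{b(X_t)}{b(X_0)}\Big)^{16}={\cal E}_t\exp\int_0^t(16a+120\sigma b'^2)(X_s)\,ds ,
\]
where $\cal E$ is the stochastic exponential of $16\sqrt\sigma\int b'(X)\,dW$. This is a positive supermartingale, so $\E_\pi{\cal E}_t\le1$. The other factor is the variable in (\ref{expo}). By the Cauchy--Schwarz inequality, the expectation in (\ref{ratio}) is at most $(\int c\,d\pi)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sob}]
Let $v\in C^d(\cT)$, put $V=\sum_{|\alpha|\le d}|\partial^\alpha v|$, and let $\kappa$ be the diameter of $\Theta$. For $\vt,z\in\Theta$, Taylor's formula at $z$ gives
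\[
|v(\vt)|\le CV(z)+C|z-\vt|^d\int_0^1s^{d-1}V\big(\vt+s(z-\vt)\big)\,ds .
\]
Integrate over $z\in\Theta$. In the last term substitute $y=\vt+s(z-\vt)$; then $y\in\Theta$ by convexity, and $s\ge|y-\vt|/\kappa$. That term contributes at most
\[
C\int_\Theta V(y)\,|y-\vt|^d\int_{|y-\vt|/\kappa}^1s^{-d-1}\,ds\,dy\le C\kappa^d\int_\Theta V(y)\,dy .
\]
Hence $\sup|v|\le C\int_\Theta V$. Apply this to each partial derivative of $F$ of order at most two.
\end{proof}

\end{document}
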